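# Compressing Sumformers: One Latent Dimension Can Be Worth Uncomputably Many Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient Transformers save time by letting tokens communicate through a short summary of the sequence. The Sumformer of Alberti, Dern, Thesing and Kutyniok isolates this mechanism, and its two universality proofs suggest a trade-off between the dimension of the summary and the size of the feed-forward networks. We show that no computable function bounds this trade-off. There are ReLU Sumformers from which one latent dimension can be removed without changing the function, but only at a cost exceeding every computable bound, even if a constant error is allowed. The same holds for the value dimension of Transformers, Linformers and Performers. Worst-case approximation rates are uncomputably slow even for scalar tokens, one dimension below the point where power sums give a polynomial rate.

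## 1 Introduction

Attention has made the Transformer the standard model for sequences, but its cost is quadratic in the sequence length $n$. Linformer and Performer avoid this cost by compressing the sequence before the tokens read it. Their efficiency depends on how small the compressed representation can be.

Alberti et al. (2023) proved that both architectures are universal by reducing them to the *Sumformer*. There, tokens in $\mathbb R^d$ communicate through one sum in a latent space $\mathbb R^m$. One of their constructions uses $m=\binom{n+d}{d}-1$ and few feed-forward layers. The other uses $m=1$, discontinuous features and exponentially many layers. They conclude by asking for an analysis of this trade-off.

Continuous networks with small $m$ cannot approximate every target. The natural hope is therefore that whatever a given latent dimension *can* achieve is achieved by networks of controlled size. This paper shows that no such theorem exists.

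### 1.1 Summary of contributions

First, we turn any system of Diophantine equations into a ReLU Sumformer of latent dimension $m+1$ (Sec. 3). It can be compressed to dimension $m$ exactly when the system is solvable, and the compressed network must be large when all solutions are large.

From this we obtain an uncomputable gap between consecutive latent dimensions, for all $n\ge2$, $d\ge5$ and $4\le m<(n-1)d$ (Sec. 4.1). The gap occurs for a single Lipschitz target. With dimension $m+1$, accuracy $\varepsilon$ takes $O(\log(1/\varepsilon))$ neurons. With dimension $m$, every accuracy is attainable, but the required size outgrows every computable function of $1/\varepsilon$.

Next, we study the size needed to come within $\varepsilon$ of the best possible error (Sec. 4.2). It is polynomial for $m=1$ and for large $m$, and it has no computable bound on a wide range in between. A second construction proves this for every token dimension, including $d=1$.

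Finally, we transfer the gap to attention networks of any depth (Sec. 4.3).

### 1.2 Related work

Most results on sum pooling concern the latent dimension needed for universality. For invariant functions it is $n$ if $d=1$ (Wagstaff et al., 2022). In general it lies between $d(n-1)$ (Syed et al., 2026) and $2nd+1$ (Dym & Gortler, 2025). These lower bounds exhibit targets that cannot be approximated, and do not address the cost of those that can.

Siegel et al. (2026) prove polynomial approximation rates for Sumformers when the latent dimension may be chosen freely. The quantitative lower bounds we know are at most exponential. Zweig & Bruna (2022) obtain exponential latent width under analytic activations. Kozachinskiy (2024) shows that one-layer Transformers need a polynomially large embedding or output network for certain tasks. For ordinary ReLU networks, width beyond a multiple of the input dimension can be removed at polynomial cost (Vardi et al., 2022).

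Our proofs borrow several ideas. Čadek et al. (2014) encode Diophantine unknowns as mapping degrees to show that extending continuous maps is undecidable. Multiplication by commuting words and letter counts goes back to Büchi & Senger (1988). Nabutovsky (1995) derives uncomputable geometric complexity from undecidability. Kratochvíl & Matoušek (1991) force curves to be exponentially complicated through disjointness constraints.

The additional difficulty here is that the encoder takes values in a contractible space and has no prescribed values. The target alone must create the obstruction. It must also be representable by a sum on the whole cube, without revealing the solution.

## 2 Preliminaries

This section fixes the model and collects our tools. The lemmas are proved in Appendix A. Throughout, $\mathcal X=[0,1]^d$ and $n\ge2$. Norms are maximum norms, errors are uniform, and PL means continuous and piecewise linear. Constants may depend on $n,d,m$.

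### 2.1 Sumformer

**Definition 2.1** (Sumformer; Alberti et al., 2023). A *Sumformer of latent dimension $m$* has outputs $\psi(x_i,\sum_{k=1}^n\phi(x_k))$ for $i=1,\dots,n$. We require the *encoder* $\phi:\mathcal X\to\mathbb R^m$ to be continuous and allow any *decoder* $\psi$. In a *ReLU Sumformer* both are ReLU networks with real weights, and the *size* is the number of neurons.

We write $e_m(f)$ for the infimum of the error on $f$ over all Sumformers of latent dimension $m$.

For $Y=(x_2,\dots,x_n)$ put $\Phi(Y)=\sum_{k\ge2}\phi(x_k)$. An equivariant function is determined by its first output $f_1(x,Y)$, which is symmetric in $Y$. Since the decoder can subtract $\phi(x)$, we may regard it as a function of $(x,\Phi(Y))$.

A PL function on a cube is a maximum of minima of its affine pieces (Ovchinnikov, 2002). In fixed dimension it is thus a ReLU network of size polynomial in the number of pieces. This network can be computed from rational data.

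Let $\operatorname{clip}(v,t)$ truncate each coordinate of $v$ to $[-t,t]$. To turn a symmetric map $F:\mathcal X^{n-1}\to[-1,1]^p$ into a scalar target, choose rational PL functions $\chi_l:\mathcal X\to[0,1]$ with disjoint supports, each attaining $1$, and set
$$f^F_1(x,Y)=\sum_{l=1}^p\operatorname{clip}(F_l(Y),\chi_l(x)).\tag{1}$$
For a given encoder, the errors attainable on $f^F$ are those attainable on $F$ by maps $\Theta\circ\Phi$. In one direction, substitute $\Theta\circ\Phi$ into (1). In the other, evaluate the decoder at tokens with $\chi_l=1$.

**Lemma 2.2** (Continuous Decoders). *Let $E$ and $F$ be continuous maps from a compact space into Euclidean spaces. If some map $\Theta$ satisfies $\|\Theta\circ E-F\|<\varepsilon$ everywhere, then so does a continuous one.*

### 2.2 Diophantine Systems

**Definition 2.3** (Height). A *$k$-system* is a set of equations of the forms $t_i=1$, $t_i+t_j=t_l$ and $t_it_j=t_l$ in integer unknowns $t_1,\dots,t_k$. The *height* of a solvable system is the least norm of a solution. Let $\mathrm{Ht}(k)$ be the largest height among the finitely many solvable $k$-systems.

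**Theorem 2.4** (Davis–Putnam–Robinson–Matiyasevich; see Matiyasevich, 1993). *Every computably enumerable subset of $\mathbb N^j$ is a projection of the set of integer zeros of an integer polynomial. In particular, solvability of systems is undecidable.*

A function $\mathbb N\to\mathbb N$ is *dominating* if it eventually exceeds every computable function.

**Lemma 2.5** (Domination). *Let $N$ be nondecreasing. Suppose that $\mathrm{Ht}(k)\le\Gamma(k,N(q_k))$ for all $k$, where $\Gamma$ is computable and $(q_k)$ is computable and increasing. Then $N$ is dominating.*

### 2.3 Mapping Degree

We write $\deg G$ for the Brouwer degree of $G$ at $0$. A *program* is a straight-line computation with real constants and the operations $+,-,\times,\div,\exp$ and ReLU. It must not divide by zero on its domain.

**Lemma 2.6** (Degree of a Program). *If $G:[0,1]^m\to\mathbb R^m$ has a program of length $s$, then $|\deg G|\le2^{O(s^2)}$ whenever the degree is defined. The same holds if $G$ descends to $S^1\times[0,1]^{m-1}$.*

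**Lemma 2.7** (Almost Injective Maps). *Let $B=[-R,R]^m$. Let $\theta:B\to\mathbb R^m$ and $\Lambda:\mathbb R^m\to\mathbb R^m$ be continuous, with $\|\Lambda\theta(\xi)-\xi\|\le\delta\le R/4$ on $B$. Let $V$ be the component of $\theta(0)$ in $\mathbb R^m\setminus\theta(\partial B)$.*

1. *The degree of $\theta$ over $V$ is $\pm1$. In particular, $V\subset\theta(B)$.*
2. *Let $G,G'$ map an $m$-dimensional box continuously into $V$, with $\|\Lambda G-\Lambda G'\|>4\delta$ on its boundary. Then $\deg(G-G')=\pm\deg(\Lambda G-\Lambda G')$.*

## 3 Diophantine Sumformers

We now introduce the hard targets. They all share one decoder. Put $r=m-2$ and write points of $\mathbb R^{m+1}$ as $(w,z)\in\mathbb R^3\times\mathbb R^r$. We identify $\mathbb R^2$ with the plane $w_3=0$, and $\pi$ denotes the projection onto it.

**Definition 3.1** (Gated Decoder). Let $p_1=(-30,-30,0)$, $p_2=(30,30,0)$ and $\lambda_p(w)=(20-\|w-p\|)_+$. For $\nu=1,2$ define the 1-Lipschitz map
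$$b_\nu(w)=\Big(\lambda_{p_\nu}(w)-\lambda_{3p_\nu}(w),\ \operatorname{clip}\big(\pi(w-p_\nu),\lambda_{p_\nu}(w)\big)\Big)\in[-20,20]^3.$$
For $m\ge4$, the *gated decoder* $\Psi:\mathbb R^{m+1}\to[-1,1]^{m+4}$ is
$$\Psi(w,z)=\tfrac1{100}\Big(\operatorname{clip}(z,100),\ \operatorname{clip}\big(b_1(w),(80-z_1)_+\big),\ \operatorname{clip}\big(b_2(w),(80-z_2)_+\big)\Big).$$

The decoder reports $z$, but it sees $w$ only near four points. A loop can wind around $p_1$ and $p_2$ many times without affecting the output. The coordinate $z_\nu$ is a gate that switches $b_\nu$ off.

**Theorem 3.2** (Reduction). *Let $d\ge5$ and $4\le m<(n-1)d$. From a system $S$ one can compute an integer $c_S$ and a rational PL encoder $\phi^+:\mathcal X\to\mathbb R^{m+1}$ such that $F_S=\Psi\circ\Phi^+$ has the following properties.*

*(a) If $S$ is solvable, then $F_S=\Psi\circ\Phi$ for a PL encoder $\phi$ with values in the hyperplane $w_3=0$.*

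*(b) Let $E:\mathcal X^{n-1}\to\mathbb R^m$ be continuous, and suppose that $\|\Theta\circ E-F_S\|<1/200$ for some map $\Theta$. Then $S$ is solvable. If $E$ has a program of length $s$, the height of $S$ is at most $2^{c_Ss^2}$.*

*Proof sketch.* The token cube contains a two-dimensional complex with a loop for each unknown. An accurate encoder must keep these loops away from the images of two $(m-2)$-spheres, so each loop has two linking numbers. The two-cells force these numbers to solve $S$. Conversely, a solution tells us how to wind the loops in the plane. With one more coordinate the complex can be lifted off the plane, and no solution is needed. The full proof is in Appendix B. ∎

## 4 Latent Dimension and Network Size

In this section we state the main theorems, first for Sumformers and then for attention networks.

### 4.1 Sumformer

**Theorem 4.1** (Cost of One Latent Dimension). *Let $d\ge5$ and $4\le m<(n-1)d$, and let $T$ be computable. For every sufficiently large $s$ there is a function $f:\mathcal X^n\to[-1,1]^n$ such that:*

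1. *$f$ is a ReLU Sumformer of latent dimension $m+1$, described by at most $s$ bits.*
2. *$f$ is also exactly a ReLU Sumformer of latent dimension $m$.*
3. *Any ReLU encoder of latent dimension $m$ that attains error below $1/200$, with any decoder, has more than $T(s)$ neurons.*

*Moreover, given a rational ReLU Sumformer $f$ of latent dimension $m+1$, no algorithm can distinguish $e_m(f)=0$ from $e_m(f)\ge1/200$.*

*Proof.* Finitely many functions satisfy 1 and 2 for a given $s$. Let $N(s)$ be the maximum over them of the least encoder size attaining error below $1/200$.

The targets $f^{F_S}$ of all $k$-systems have description length at most a computable $q_k$. If $\phi$ has $N$ neurons, then $\Phi$ has a program of length $O(N^2)$. Theorem 3.2 therefore gives $\mathrm{Ht}(k)\le2^{c_kN(q_k)^4}$ with $c_k$ computable, and Lemma 2.5 applies. The last claim follows from Theorems 2.4 and 3.2. ∎

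In particular, under any computable bound on the width of the feed-forward layers, their number has no computable bound. The gap also appears in the approximation rate of one fixed function.

**Theorem 4.2** (A Single Target). *Let $d\ge5$ and $4\le m<(n-1)d$. There is a Lipschitz equivariant $f:\mathcal X^n\to\mathbb R^n$ such that:*

1. *ReLU Sumformers of latent dimension $m+1$ attain error $\varepsilon$ with size $O(\log(1/\varepsilon))$.*
2. *ReLU Sumformers of latent dimension $m$ attain every positive error.*
3. *With latent dimension $m$, the least size attaining error $1/q$ is a dominating function of $q$.*

*Proof sketch.* For each $k$ we take a $k$-system of maximal height. We place the resulting complexes in disjoint parts of the cube and encode them at rapidly decreasing scales. Appendix C gives the full proof. ∎

### 4.2 Approximation Rates

Let $N_m(q)$ be the least size at which ReLU Sumformers of latent dimension $m$ attain error $e_m(f)+1/q$ on every 1-Lipschitz equivariant $f:\mathcal X^n\to[-1,1]^n$. It is finite by Lemma 2.2, the density of ReLU networks, and the Arzelà–Ascoli theorem.

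**Theorem 4.3** (Polynomial and Uncomputable Rates).

*(a) $N_m$ is polynomially bounded if $m=1$ or $m>2(n-1)d$. If $d=1$ or $n=2$, it is polynomially bounded for all $m\ge(n-1)d$.*

*(b) If $d\ge5$, then $N_m$ is dominating for $2\le m<(n-1)d$.*

*(c) For every $d\ge1$, $N_m$ is dominating for $9\le m\le(n-2)d$.*

For $n=2$ and $d\ge5$ this classifies every latent dimension. For $n\ge11$ scalar tokens, the rate changes from uncomputable at $m=n-2$ to polynomial at $m=n-1$.

*Proof sketch.* Part (a) uses interpolation, and part (b) adapts Theorem 3.2. In part (c), the token space may have no room for a two-dimensional complex. The encoder traces spirals instead, and summation with the other tokens sweeps them into hypersurfaces. The equations become the vanishing of intersection numbers. Appendix D gives the full proofs. ∎

### 4.3 Transformers and Efficient Transformers

Consider compositions of token-wise ReLU networks and residual attention layers of softmax, Linformer or Performer type, as defined by Alberti et al. (2023). The *value dimension* is the sum of $\operatorname{rank}W_V$ over all heads and layers. Projection matrices and random features count as parameters.

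**Theorem 4.4** (Cost of One Value Dimension). *Fix one of the three types. Let $d\ge5$ and $4\le m<(n-1)d$, and let $T$ be computable. For all large $s$, some network with at most $s$ parameters, value dimension $m+1$ and token outputs in $[-1,1]^{m+4}$ equals a network of value dimension $m$. However, every network of value dimension at most $m$ that approximates it with error below $1/200$ has more than $T(s)$ parameters.*

*Proof.* Use the targets $f_1(x,Y)=F_S(Y)$. A head with $W_Q=W_K=0$, and with all-ones projections for Linformer, returns a fixed positive multiple of the sum of its values. One head therefore implements each representation in Theorem 3.2.

For the lower bound, fix $x_1$. The output of a head at position 1 lies in the row space of $W_V$. Let $E(Y)\in\mathbb R^m$ list the coordinates of all these outputs, padded with zeros if necessary. The final output at position 1 is a function of $E(Y)$, and $E$ has a program of length polynomial in the number of parameters. Theorem 3.2(b) does not require $E$ to be a sum, so we conclude as in Theorem 4.1. ∎

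## 5 Conclusion

Latent dimension and feed-forward size do trade against each other, and the exchange has no computable bound. Knowing that a small latent space suffices for a target therefore gives no effective bound on the network that uses it.

Our results are worst-case statements in the uniform norm. The gap for exactly representable targets is proved only for $d\ge5$ and $m\ge4$. In the other cases, our lower bounds concern the excess over the best possible error. The ranges not covered by Theorem 4.3 remain open, notably $(n-1)d\le m\le2(n-1)d$ for $n,d\ge3$.

## A Proofs of the Preliminary Lemmas

*Proof of Lemma 2.2.* For each $\sigma$, the complement of the compact set $E(\{\|F-\Theta(\sigma)\|\ge\varepsilon\})$ is an open neighbourhood of $\sigma$. Average the constants $\Theta(\sigma)$ with a partition of unity subordinate to these neighbourhoods. Convexity of balls gives the bound. ∎

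*Proof of Lemma 2.5.* Let $T$ be computable. Apply Theorem 2.4 to the graph of $T+1$, and add an unknown for each intermediate value of the polynomial. This gives a fixed system whose solutions project onto that graph. Another $O(\log k)$ unknowns force the argument to equal $k$. Thus $\mathrm{Ht}(k)>T(k)$ for large $k$, so $\mathrm{Ht}$ is dominating.

We may take $T$ and $\Gamma$ to be monotone. If $N(q)\le T(q)$ and $q_k\le q<q_{k+1}$, then $\mathrm{Ht}(k)\le\Gamma(k,T(q_{k+1}))$. This holds for only finitely many $k$. ∎

*Proof of Lemma 2.6.* By Khovanskii (1991), $N$ equations of degree at most two in $x_1,\dots,x_N,e^{x_1},\dots,e^{x_N}$ have at most $2^{N(N+1)/2}(2N+1)^N$ nondegenerate real solutions.

Replace each ReLU by zero or the identity, in at most $2^s$ ways. By Sard's theorem, almost every $c$ is a regular value of all the resulting smooth maps. With one unknown per input and per step, their preimages of $c$ are nondegenerate solutions of such systems. Hence $|G^{-1}(c)|\le2^{O(s^2)}$ for almost every $c$. Since $G$ is Lipschitz, its degree is a signed count of $G^{-1}(c)$ for almost every $c$ near $0$. ∎

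*Proof of Lemma 2.7.* Points with the same image under $\theta$ are at distance at most $2\delta$.

(1) Leray's product formula (Deimling, 1985, §5) gives
$$1=\deg(\Lambda\theta)=\sum_{V'}\deg(\theta,B,V')\deg(\Lambda,V',0),$$
where $V'$ runs over the bounded components of $\mathbb R^m\setminus\theta(\partial B)$. If a term is nonzero, then $V'\subset\theta(B)$ and $V'$ contains a zero $\theta(\xi)$ of $\Lambda$. Hence $\|\xi\|\le\delta$. The connected set $\theta([-\delta,\delta]^m)$ misses $\theta(\partial B)$, so $V'=V$. There is thus one nonzero term, and both of its factors are $\pm1$.

(2) Let $U=\{(x,x')\in V^2:\|\Lambda x-\Lambda x'\|>4\delta\}$. The maps $x-x'$ and $\Lambda x-\Lambda x'$ pull the generator of $H^{m-1}(\mathbb R^m\setminus0)$ back to $U$. It suffices to show that these two classes agree up to sign.

The map $\theta\times\theta$ is proper and of degree one over $U$. By Poincaré duality it is injective on cohomology, so we may compare the classes on the preimage of $U$. This preimage lies in
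$$U_0=\{(\xi,\xi')\in B^2:\|\xi-\xi'\|>2\delta\}.$$
Moving midpoints to $0$ shows that $\xi-\xi'$ is a homotopy equivalence $U_0\to\mathbb R^m\setminus0$. Both $\theta\xi-\theta\xi'$ and $\Lambda\theta\xi-\Lambda\theta\xi'$ are nonzero on $U_0$. Both have degree $\pm1$ on the generating sphere $\partial B\times\{0\}$, which proves the claim. ∎

## B Proof of the Reduction

### B.1 The Complex

Let $\Delta=[-90,90]^2$, $Q_1=[-60,0]^2$ and $Q_2=[0,60]^2$. Let $a_\nu=\partial Q_\nu$, a loop based at $0$. Starting from $a_1\cup a_2$, we build a complex $W$ by adding loops at $0$ and attaching discs along the following words. Brackets denote commutators.

| For each | New loops | Shared disc | Discs of type 1 | Discs of type 2 |
|---|---|---|---|---|
| unknown $t_i$ | $g_i$ | $[g_i,a_1a_2]$ | | |
| $t_i=1$ | | | $g_ia_1^{-1}$ | |
| $t_i+t_j=t_l$ | | | $g_ig_jg_l^{-1}$ | |
| $t_it_j=t_l$ | $e,e'$ | $[e,e']$ | $ea_1^{-1},\ e'g_i^{-1}$ | $eg_j^{-1},\ e'g_l^{-1}$ |

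Let $W_\nu$ consist of all loops, the shared discs, and the discs of type $\nu$.

In this subsection we allow any $r=m-2\ge0$. Put $I=[-10,50]^r$ and $I_\nu=\{z\in I:z_\nu\le10\}$, with $I_\nu=I$ if $\nu>r$. Gluing along $(a_1\cup a_2)\times\{0\}$, form
$$M=W\cup(\Delta\times I),\qquad M_\nu=W_\nu\cup(\Delta\times I_\nu).$$
Let $\bar b_\nu$ equal $b_\nu(w)$ on $\Delta\times I$ and $0$ on $W$. Let $\bar z:M\to I$ be a continuous map that equals $z$ on $\Delta\times I$, vanishes on $W_1\cap W_2$, and has distance at least $10$ from $\partial I_\nu$ on $W_\nu$.

**Lemma B.1** (Encoders Solve the System). *Let $E:M\to\mathbb R^m$ be continuous. Suppose that continuous maps $Z,B_1,B_2$ satisfy $\|ZE-\bar z\|\le1$ on $M$ and $\|B_\nu E-\bar b_\nu\|\le1$ on $M_\nu$. Put $D_\nu=[p_\nu,3p_\nu]\times I_\nu$. Then $S$ has a solution in which $t_i$ is, up to sign, the degree of*
$$S^1\times D_1\to\mathbb R^m,\qquad(s,\xi)\mapsto E(g_i(s))-E(\xi).\tag{2}$$

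*Proof.* If two points of $M_\nu$ have the same image under $E$, then their values of $\bar z$ and of $\bar b_\nu$ differ by at most $2$. We use this repeatedly.

*Step 1: linking classes.* Let $\Omega_\nu=\mathbb R^m\setminus E(\partial D_\nu)$. The map $(x,\xi)\mapsto x-E(\xi)$ sends $\Omega_\nu\times(D_\nu,\partial D_\nu)$ to $(\mathbb R^m,\mathbb R^m\setminus0)$. By the Künneth formula, it pulls the orientation class back to $u_\nu\times\omega_\nu$. Here $\omega_\nu$ generates $H^{m-1}(D_\nu,\partial D_\nu)$ and $u_\nu\in H^1(\Omega_\nu;\mathbb Z)$. The value of $u_\nu$ on a loop is, up to sign, a degree as in (2).

Every point of $\partial D_\nu$ has $\|\bar b_\nu\|=20$ or $\bar z\in\partial I_\nu$. Hence $E$ maps $W_\nu\cup Q_{3-\nu}$ into $\Omega_\nu$. Write $u_\nu(g)$ for the value of $u_\nu$ on $E\circ g$. Then $u_\nu$ vanishes on $a_{3-\nu}$ and on all words of type $\nu$.

*Step 2: $u_\nu(a_\nu)=\pm1$.* The manifolds $a_\nu\times D_\nu$ and $Q_\nu\times\partial D_\nu$ have the same boundary. So $u_\nu(a_\nu)$ is, up to sign, the degree of $E(w,0)-E(w',z)$ on $Q_\nu\times\partial D_\nu$.

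At a zero we have $\|z\|\le2$, and thus $w'\in\{p_\nu,3p_\nu\}$. The first coordinate of $b_\nu$ is nonnegative on $Q_\nu$ and equals $-20$ at $3p_\nu$. Therefore $w'=p_\nu$ and $\|w-p_\nu\|\le2$.

Put $\theta(v,z)=E(p_\nu+v,z)$ on $[-10,10]^m$. By excision, our degree is that of $\theta(v,0)-\theta(0,z)$ on this cube. The last two coordinates of $B_\nu$, together with $Z$, invert $\theta$ up to error $1$. The homotopy
$$\theta(v,-sz)-\theta(0,(1-s)z),\qquad0\le s\le1,$$
has no boundary zeros, since the two arguments differ by $(v,-z)$. It ends at $\theta(v,-z)-\theta(0)$, which has degree $\pm1$ by Lemma 2.7. We choose signs so that $u_\nu(a_\nu)=1$.

*Step 3: commutators.* A shared disc along $[g,h]$ gives a map from the torus $\mathbb T$ into $W_1\cap W_2$. Let $A$ be its composition with $E$. We claim that
$$u_1(g)u_2(h)=u_2(g)u_1(h).\tag{3}$$

Let $X=\mathbb T\times D_1$ and $K=\{(y,\xi)\in X:A(y)=E(\xi)\}$. On the convex set $D'=[p_1,3p_1]\times(-5,5)^r$ we have $\bar b_2=0$, and $\bar z$ has distance more than $5$ from $\partial I_2$. Hence $E(D')\subset\Omega_2$. The set
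$$O=\{(y,\xi):\xi\in D'\text{ and the segment }[A(y),E(\xi)]\text{ lies in }\Omega_2\}$$
is open in $X$ and contains $K$. On $O$, the map $A(y)$ is homotopic within $\Omega_2$ to $E(\xi)$, which factors through $D'$. So $A^*u_2\times1$ vanishes on $O$ and lifts to $H^1(X,O)$.

By its definition, $A^*u_1\times\omega_1$ lifts to $H^m(X,X\setminus K)$. The product of the two lifts lies in $H^{m+1}(X,O\cup(X\setminus K))=0$. By Künneth, $A^*u_2\smile A^*u_1=0$ on $\mathbb T$, which is (3).

*Step 4: the solution.* By (3) for $[g_i,a_1a_2]$, we may set $t_i=u_1(g_i)=u_2(g_i)$. The discs of type 1 give the linear equations. For a product equation, $(u_1,u_2)$ takes the value $(1,t_j)$ on $e$ and $(t_i,t_l)$ on $e'$. Then (3) gives $t_l=t_it_j$. ∎

### B.2 The Encoder

Now let $d\ge5$ and $4\le m<(n-1)d$. Every step below is an effective operation on rational polyhedra.

*Embedding.* Triangulate $\Delta\cup W$ so that $\Delta$ is a linearly triangulated full subcomplex and $W_1,W_2$ are subcomplexes. Put $\Delta$ in the first coordinate plane of $\mathbb R^d$. Place the other vertices one by one, each with positive last coordinate and outside the affine hull of any five earlier vertices.

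An affine dependence among the vertices of two simplices then involves only vertices of $\Delta$. By fullness, we obtain an embedding. Let $r_0=\min(r,d-3)\ge2$. The embedded complex meets the box $P=\Delta\times[-10,50]^{r_0}\times\{0\}$ only in $\Delta$.

*Collars.* Choose a cube $C$ with $W\cup P$ in its interior. Triangulate it with mesh at most $1/2$, with $W_1,W_2,P$ as subcomplexes. A vertex of the second barycentric subdivision is a chain of simplices. Send it to the barycentre of the smallest member, and extend linearly to $\rho:C\to C$.

If a small simplex has a vertex in an original simplex $\sigma$, then $\rho$ maps it into $\sigma$. Indeed, its other vertices are subchains or superchains of a chain in $\sigma$, so their smallest members lie in $\sigma$. In particular, $\rho(\sigma)\subset\sigma$.

Let $\kappa_\nu$ be linear on the small simplices, with value $0$ at the vertices in $W_\nu\cup P$ and $1$ at all others. Then
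$$\kappa_\nu(y)<1\quad\Longrightarrow\quad\rho(y)\in W_\nu\cup P.\tag{4}$$

*Lifting off the plane.* Define a PL map $H^+:C\to\Delta\times[0,120]$ as follows. On $P$ it is the projection to $\Delta$. On $W$ it is linear for the triangulation used in the embedding, and it sends the vertices outside $\Delta$ to $(0,0,120)$. Extend it so that it vanishes on $\partial C$.

Points of $H^+(W)$ have the form $(1-s)v+s(0,0,120)$ with $v\in a_1\cup a_2$. Either their height is at least $20$, or their projection is within $10$ of $v$. Since $v$ has distance at least $30$ from each $p_\nu$ and $3p_\nu$,
$$b_1H^+=b_2H^+=0\quad\text{on }W.\tag{5}$$

Let $\zeta:C\to[-10,50]^{r_0}\times\{0\}\subset\mathbb R^r$ be PL, equal to the $r_0$ box coordinates on $P$ and to $0$ on $W$. On $C$ set
$$G^+=\big(H^+\rho,\ \zeta+40(\kappa_1,\kappa_2,0,\dots,0)\big).$$

*Placing the tokens.* Choose disjoint closed cubes $U_2,\dots,U_n\subset\mathcal X$ and a PL map $\phi_0:\mathcal X\to\mathbb R^{m+1}$ such that:

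- $w=0$ and $z_1,z_2\ge0$ everywhere.
- On $U_2$ it equals $o=(0;50,50,0,\dots,0)$.
- It maps $U_3,\dots,U_n$ affinely onto coordinate boxes with sides $[-10,50]$. These boxes use disjoint, possibly empty, sets of coordinates whose union is $\{z_{r_0+1},\dots,z_r\}$.

The last condition can be met because $r-r_0\le(n-2)d$.

Rescale $C$ into the interior of $U_2$. Extend $G^+$ with support in a slightly larger cube inside $U_2$, keeping $w=0$ outside $C$ and $z\in[-10,90]^r$ everywhere. Finally, put $\phi^+=\phi_0+G^+$.

### B.3 Proof of Theorem 3.2

(a) Let $t$ be a solution. Let $H$ fix $a_1,a_2$ and send
$$g_i\mapsto(a_1a_2)^{t_i},\qquad e\mapsto a_1a_2^{t_j},\qquad e'\mapsto(a_1a_2^{t_j})^{t_i}.$$
The commutators become trivial, so the shared discs can be mapped into $a_1\cup a_2$. Each word of type $\nu$ has exponent sum zero in $a_\nu$, so its disc can be mapped into $a_\nu\cup Q_{3-\nu}$. By simplicial approximation these maps can be taken PL. Thus $b_\nu H=0$ on $W_\nu$.

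Extend $H$ to a PL map $C\to\Delta$ that is the projection on $P$ and vanishes on $\partial C$. Define $G$ and $\phi$ as before, with $H$ in place of $H^+$.

The sums $\Phi(Y)$ and $\Phi^+(Y)$ have the same $z$-part. If $z_\nu\ge80$, the $b_\nu$-part of the output is zero for both. Suppose that $z_\nu<80$. Each token in $U_2$ contributes at least $40$, so there is at most one such token.

If no token lies in $C$, both $w$-parts vanish. If a token $y$ lies in $C$, then $40+40\kappa_\nu(y)<80$, and (4) applies. We have $H=H^+$ on $P$ and $b_\nu H=b_\nu H^+=0$ on $W_\nu$. Hence the outputs agree in every case.

(b) Define a PL map $Y:M\to\mathcal X^{n-1}$. The token $x_2$ is the corresponding point of $W\cup P$, and the tokens in $U_3,\dots,U_n$ supply the remaining coordinates of $z$, which are zero on $W$.

The $z$-part of $\Phi^+\circ Y-o$ equals $z$ on $\Delta\times I$ and $40(\kappa_1,\kappa_2,0,\dots,0)$ on $W$. It is therefore an admissible map $\bar z$ for Lemma B.1.

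On $Y(M)$ the decoder does not truncate $z$. On $Y(M_\nu)$ we have $z_\nu\le60$, so it does not truncate $b_\nu$. By (5) and the mesh bound, this value of $b_\nu$ is within $1/2$ of $\bar b_\nu$.

By Lemma 2.2 we may take $\Theta$ continuous. The three parts of $100\,\Theta$, after subtracting the constant offset in $z$, satisfy the hypotheses of Lemma B.1 for $E\circ Y$. Hence $S$ is solvable. If $E$ has a program of length $s$, the maps (2) have programs of length $2s$ plus a constant computable from $S$. Lemma 2.6 then bounds the solution. ∎

## C Proof of the Result for a Single Target

*Construction.* For each $k$, choose a solvable $k$-system of height $\mathrm{Ht}(k)$. Carry out Appendix B with its cube $C_k$ inside $\hat C_k$, where $(\hat C_k)$ is a computable sequence of disjoint cubes in $U_2$. This gives uniformly bounded maps $G_k^+,G_k$ supported in $\hat C_k$.

Let $h_k$ be a PL cutoff with values in $[0,1]$, equal to $1$ on $C_k$ and supported in $\hat C_k$. Let $v$ be the latent vector with $w_1=1000$ and all other coordinates zero. For scales $0<\delta_{k+1}\le\delta_k/2\le1/2$ put
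$$\phi^+=\phi_0+\sum_k\delta_k(G_k^++h_kv),\qquad\phi=\phi_0+\sum_k\delta_k(G_k+h_kv),$$
$$\Psi_k(\sigma)=\Psi\big(o+(\sigma-o)/\delta_k-v\big),\qquad F_k=\Psi_k\circ\Phi^+.$$
Both encoders are continuous. Define $f=\sum_k\eta_kf^{F_k}$, where the functions $\chi_l$ of the $k$-th term are supported in $\hat C_k$.

There are finitely many $k$-systems, so the size and Lipschitz constant of $G_k^+$ have computable bounds. Let $s_k$ be an increasing computable bound on the size of the Sumformer obtained by truncating both $\phi^+$ and the decoder series after $k$ terms. This bound does not depend on the scales.

Choose computable rational $\delta_k\le2^{-s_k}$ so small that $\phi^+$ is Lipschitz. Then choose computable positive rational $\eta_k\le2^{-s_k}$ so that the $k$-th decoder term is $2^{-k}$-Lipschitz in $(x,\sigma)$. This makes $f$ Lipschitz.

*Claim 1.* The $k$-th truncation has error at most $c\,2^{-s_{k+1}}$. For small $\varepsilon$, the least $k$ for which this is at most $\varepsilon$ satisfies $s_k\le\log_2(c/\varepsilon)$.

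*Claim 2.* We show that $\Psi_k\circ\Phi=\Psi_k\circ\Phi^+$. The $z$-parts agree. If gate $\nu$ of $\Psi_k$ is open, then $z_\nu<50+30\delta_k\le80$, so at most one token lies in $U_2$. If it lies in $C_k$, the argument of B.3(a) applies.

Otherwise, for either encoder, $w$ lies on the first axis or has $w_1\in\delta_l[910,1090]$ for some $l\ne k$. After the affine change in $\Psi_k$, it lies on the first axis or has $|w_1|\ge455$. In both cases $b_\nu$ vanishes.

Thus $f$ is exactly a Sumformer of latent dimension $m$ with continuous encoder and decoder. Both can be approximated by ReLU networks.

*Claim 3.* The proof of Theorem 3.2(b) applies to $F_k$, with the tokens in $U_3,\dots,U_n$ supplying $\delta_kz$ in place of $z$. Choose computable increasing integers $q_k>200/\eta_k$. A Sumformer of size $N$ with error at most $1/q_k$ on $f$ recovers $F_k$ with error below $1/200$. Hence $\mathrm{Ht}(k)\le2^{c_kN^4}$ with $c_k$ computable, and Lemma 2.5 finishes the proof of Theorem 4.2. ∎

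## D Proofs of the Approximation Rates

### D.1 Proof of Theorem 4.3(a)

*The case $m=1$.* Take $(\phi,\psi)$ with error at most $e=e_1(f)+\varepsilon$. Let $\tilde\phi$ interpolate $\phi$ linearly on a triangulation of mesh $\varepsilon$ with $O(\varepsilon^{-d})$ simplices. By the intermediate value theorem, $\tilde\phi(\sigma)\subset\phi(\sigma)$ for each simplex $\sigma$. Hence $|f_1(x,Y)-\psi(x,\tilde\Phi(Y))|\le e+\varepsilon$.

The map $\tilde\Phi$ sends each product of simplices onto an interval. Let $y_1<y_2<\cdots$ be the polynomially many endpoints, and let $A_i$ be the union of the products whose interval contains $y_i$. On $A_i$, the function $f_1(x,\cdot)$ is within $e+2\varepsilon$ of $\psi(x,y_i)$. It is therefore within $e+2\varepsilon$ of the average $\mu_i(x)$ of its maximum and minimum on $A_i$. The function $\mu_i$ is 1-Lipschitz.

If $\tilde\Phi(Y)=y_i$, then $Y\in A_i$. If $y_i<\tilde\Phi(Y)<y_{i+1}$, then $Y\in A_i\cap A_{i+1}$. Triangulate the prisms $\sigma\times[y_i,y_{i+1}]$ without new vertices and interpolate the values $\mu_i$. The resulting PL decoder has polynomially many pieces and error at most $e+3\varepsilon$.

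*Large $m$.* In each remaining case there is a polynomial encoder for which $\Phi$ separates multisets of $n-1$ tokens. For $n=2$ take the identity, and for $d=1$ take power sums. For $m>2(n-1)d$, take a generic linear projection of the multisymmetric power sums. Its kernel misses the nonzero differences of their values, which form a semialgebraic set of dimension at most $2(n-1)d$ (compare Dym & Gortler, 2025).

The Łojasiewicz inequality bounds the distance between $Y$ and $Y'$ modulo permutations by $c\|\Phi(Y)-\Phi(Y')\|^\gamma$, for some $\gamma\in(0,1]$. So $f_1=\psi(x,\Phi(Y))$ with $\psi$ Hölder, uniformly in $f$. Extend $\psi$ to a cube with the same Hölder bound, and interpolate $\phi$ and $\psi$ on grids of mesh polynomial in $\varepsilon$. ∎

### D.2 Proof of Theorem 4.3(b)

For $m\ge4$, divide the targets $f^{F_S}$ by computable bounds on their Lipschitz constants and argue as in Theorem 4.1.

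For the other cases we use two observations about a symmetric map $F$ with values in $[-1,1]^p$.

- If no coordinate of $F$ takes both signs on a fibre of $\Phi$, then a decoder with values $\pm1/2$ attains error $1/2$.
- If the error is below $1$, then no coordinate takes both values $1$ and $-1$ on a fibre.

By rescaling and Lemma 2.5, it suffices to compute from $S$ a rational PL map $F$ with the following property.

> (∗) If $S$ is solvable, then $e_m(f^F)\le1/2$. Any ReLU encoder of size $N$ attaining error below $1$ yields a solution of norm at most $2^{c_SN^4}$, with $c_S$ computable.

Let $m\in\{2,3\}$ and $r=m-2$. Use the construction of Appendix B for latent dimension $4$, and write $\Phi^+=(w,z)$. Consider the pairs $(g,\omega)$ in which $g$ is a coordinate of $b_\nu(w)$ and $\omega=\min(1,(80-z_\nu)_+/20)$. If $m=3$, add the pair $(z_1,1)$. Let $F$ have the coordinates
$$\omega\cdot\operatorname{clip}(10g-c,1)\ \text{ in the PL form }\ \operatorname{clip}(10g-c,\omega),\qquad c\in\mathbb Z,\ |c|\le1000;$$
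that is, we use the second expression, which has the same sign as the first and agrees with it where $\omega=1$.

If $S$ is solvable, keep the $m$ coordinates $w_1,w_2,z_1,\dots,z_r$ of $\phi$. By B.3(a), their sums determine $g$ wherever $\omega>0$. So no coordinate of $F$ takes both signs on a fibre.

Conversely, suppose that the error is below $1$. At two points of $Y(M)$ that share a fibre and have $\omega=1$, the values of $g$ differ by less than $0.3$. The weight belonging to $b_\nu$ equals $1$ on $Y(M_\nu)$. Restrict the box to the slice where its last $2-r$ coordinates vanish. Lemma 2.2 then supplies the hypotheses of Lemma B.1 for this $r$, with error below $0.3+0.5$. Lemma 2.6 gives (∗). ∎

### D.3 Proof of Theorem 4.3(c)

We again establish (∗). The notation in this subsection is independent of Appendix B.

*Spirals.* In $\mathbb R^3$ consider the loops
$$a=\partial([-1,1]\times\{0\}\times[0,2]),\qquad b=\partial([0,4]\times[-2,2]\times\{0\}),$$
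and the polygonal path $\ell$ from $(-1,1,0)$ through $0$ to $(1,1,0)$. Let $A$ be the planar annulus of points within $1/10$ of $b$. Orient $a$ so that it crosses $A$ inwards, as $\ell$ does.

Choose rational PL coordinates $(\beta,h)\in\mathbb R/\mathbb Z\times[0,1]$ on $A$, with $h=0$ on the outer boundary and $a\cap A=\{\beta=0\}$. Orient $b$ by $\beta$, and extend $\beta$ by $0$ to $a$. Let $\alpha:a\cup A\to\mathbb R/\mathbb Z$ be rational PL, equal to $0$ at $p=(0,0,2)$ and to $1/2$ on $A$. Let it increase strictly along $a\setminus A$, through one full turn.

A *master* is a path $\mu$ in $\ell\cup A$ with the same ends as $\ell$. Its relative homology class is $[\ell]+t[b]$ for an integer $t$. A *test* is a loop $\tau$ in $a\cup A$ based at $p$. Its class is $u[a]+v[b]$, where $u$ and $v$ are the degrees of $\alpha\tau$ and $\beta\tau$. Let $\iota(\mu,\tau)$ be the degree of
$$\mu(s)-\tau(s')-(0,0,\lambda)\qquad\text{on }[0,1]^2\times[-1,1].$$
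This map has norm at least $1/2$ on the boundary, and $\iota$ is bilinear in the two classes.

Straighten $\ell$ inside $A$, so that it misses $a$. Apply the twist $(\beta,h)\mapsto(\beta+th,h)$ to both curves. We obtain a master $\mu_t$ of class $[\ell]+t[b]$ and a test $\tau_t$ with $(u,v)=(1,t)$. The master misses all vertical translates of $\tau_t$ by at most $1$. So $\iota$ vanishes at $(u,v)=(1,t)$ for every $t$. Since $\ell$ crosses $b$ once, bilinearity gives
$$\iota(\mu,\tau)=\pm(v-tu).\tag{6}$$

*Equations as one curve.* Write $\mathbb R^m=(\mathbb R^3)^3\times\mathbb R^{m-9}$. We describe admissible curves $c:[0,L]\to(\mathbb R^3)^3\times\{0\}$ with $c(0)=0$, made of pieces of unit duration. Each unknown has a piece consisting of three masters, one in each block. Each equation has a piece consisting of three tests $\tau^1,\tau^2,\tau^3$. These pieces rest during their first and last fifths, and each is preceded by a prescribed straight connecting piece.

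Let $\alpha_0$ rise linearly from $0$ to $1/2$ in the second fifth, and from $1/2$ to $1$ in the fourth. Let $\beta_0$ rise linearly from $0$ to $1$ in the middle fifth. Both are constant elsewhere. With $\alpha^\nu=\alpha\tau^\nu$ and $\beta^\nu=\beta\tau^\nu$, we require:

| Equation | Congruences modulo 1, at all times | Unknowns assigned to blocks 1, 2, 3 |
|---|---|---|
| $t_i=1$ | $\alpha^\nu=\alpha_0$ and $\beta^\nu=\beta_0$ for all $\nu$ | $i,i,i$ |
| $t_i+t_j=t_l$ | $\alpha^\nu=\alpha_0$ for all $\nu$, and $\beta^1+\beta^2=\beta^3$ | $i,j,l$ |
| $t_it_j=t_l$ | $\alpha^2=\alpha^3=\alpha_0,\ \beta^2=\alpha^1,\ \beta^3=\beta^1$ | $i,j,l$ |

We also require the three masters of each unknown to be equal.

Suppose that each test has $\iota=0$ with the master of its assigned unknown. Taking degrees in the congruences and using (6) shows that the integers $t_i$ solve $S$. For example, the last row gives $t_l=v^3=v^1=t_iu^1=t_iv^2=t_it_j$.

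Conversely, a solution gives an admissible curve with masters $\mu_{t_i}$, in which each test assigned to $t_i$ stays on $\tau_{t_i}$. In the first two rows, traverse the spirals at constant speed in $h$ during the middle fifth. In the last row, let $\tau^1$ run through $\tau_{t_i}$ exactly $t_j$ times during the middle fifth. The lifts of $\alpha^1$ and $\beta^1$ then move monotonically from $0$ to $t_j$ and to $t_it_j$. So $\tau^2$ and $\tau^3$ can follow them along their own spirals.

The pointwise constraints on $(s,c(s))$ define a compact rational polyhedron $\mathcal N$, with $\|c\|\le4.1$. There are finitely many kinds of pieces, and polyhedra are neighbourhood retracts. We can therefore fix a rational $\eta<1/100$, independent of $S$, with the following property. If a curve has its graph within $5\eta$ of $\mathcal N$, then each master or test piece is within $1/100$ of three equal masters or of three tests, and these tests satisfy the congruences up to $1/10$. Their degrees then satisfy the same linear relations exactly.

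*The target.* Let $x_2$ run along an axis-parallel segment with parameter $s\in[0,L]$. Let $x_3,\dots,x_n$ run through coordinate boxes that together parametrize $\xi\in B=[-20,20]^m$. This is possible since $m\le(n-2)d$. Choose the segment and the boxes pairwise disjoint.

Take a cubical grid of mesh $g$ on $\mathcal X$ that contains all integer parameter values and divides $[0,L]\times B$ into closed cells of side at most $\eta$. Faces also count as cells. For a cell $K$ put
$$R(K)=\{c+\xi:(s,\xi)\in K,\ (s,c)\in\mathcal N\}.$$
Let $D_\nu$ consist of the $\xi\in[-11,11]^m$ whose $\nu$-th block lies in $\{(0,0)\}\times[-1,1]$. Two cells $K,K'$ are *in conflict* if one of the following holds.

1. $R(K)\cap R(K')=\emptyset$.
2. $K\subset J\times\{0\}$ and $K'\subset J'\times D_\nu$. Here $J'$ is the interval of an equation, and $J$ is the interval of the unknown assigned to its block $\nu$.

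Conflicting cells have disjoint permutation orbits. Put $\omega_K(Y)=(1-3\operatorname{dist}(Y,\text{orbit of }K)/g)_+$. Let $F$ have one coordinate $\omega_K-\omega_{K'}$ for each conflict.

If $S$ is solvable, choose $\phi$ with $\Phi(s,\xi)=c(s)+\xi$, where $c$ is the curve built from a solution. Conflicting cells then have disjoint images. Precompose $\phi$, coordinatewise, with a continuous monotone map that collapses the $g/3$-neighbourhood of each grid point to that point. Now the supports of $\omega_K$ and $\omega_{K'}$ have disjoint images, so $e_m(f^F)\le1/2$.

*Recovering a solution.* Suppose that an encoder attains error below $1$. Then its sum $\Phi$ separates conflicting cells. The fibres of $\theta=\Phi(0,\cdot)$ have diameter at most $2\eta$. Lemma 2.2 gives a continuous $\Lambda$ to which Lemma 2.7 applies with $\delta=3\eta$.

The connected set $\Phi([0,L]\times[-11,11]^m)$ contains $\theta(0)$ and misses $\theta(\partial B)$, by conflicts of the first kind. It therefore lies in $V\subset\theta(B)$. If $\Phi(s,\xi)=\theta(\xi')$, then cells containing $(s,\xi)$ and $(0,\xi')$ are not in conflict. Hence, for each $\xi\in[-11,11]^m$, the curve
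$$\tilde c_\xi(s)=\Lambda\Phi(s,\xi)-\xi$$
has its graph within $5\eta$ of $\mathcal N$.

Take $J,J',\nu$ as in a conflict of the second kind. On the $m$-dimensional box $J\times J'\times D_\nu$, the map $\Phi(s,0)-\Phi(s',\xi)$ has no zero. On the boundary of this box, the maps
$$\tilde c_0(s)-\tilde c_{\gamma\xi}(s')-\xi,\qquad0\le\gamma\le1,$$
have norm greater than $1/4>4\delta$. Indeed, either block $\nu$ has the boundary margin established for $\iota$, up to the small approximation errors, or another coordinate has $|\xi_i|=11$.

By Lemma 2.7(2), the degree is zero for $\gamma=1$, and hence for $\gamma=0$. Deforming the coordinates outside block $\nu$ to $-\xi_i$ identifies this degree with $\pm\iota$ for the master and test near $\tilde c_0$. So the integers $t_i$ of these masters solve $S$.

Finally, replace the test by the loop $a$ in block 1. The same computation and (6) give
$$|t_i|=\big|\deg\big(\Phi(s,0)-\Phi(0,a(s')+\xi)\big)\big|\qquad\text{on }J\times[0,1]\times D_1.$$
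For a ReLU encoder of size $N$, Lemma 2.6 bounds this by $2^{c_SN^4}$. This proves (∗). ∎
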